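# Lower Bounds for Vertex Cuts and Dominated Embeddings Beyond Series-Parallel Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brinkman, Karagiozova, and Lee proved that $n$-point series-parallel metrics embed into $\ell_1^{\rm dom}$ with distortion $O(\sqrt{\log n})$, which is also their worst-case Euclidean distortion. For doubling constant or treewidth at most $\lambda$, the Euclidean distortion is $O(\sqrt{\log\lambda\,\log n})$. We show that neither dominated embeddings nor vertex flow-cut gaps obey this bound. We prove the following for all large $n$.

—For all large $\lambda$, some metric with at most $n$ points and doubling constant at most $\lambda$ needs distortion $\Omega(\min\{\log n,\ \log\lambda\cdot\sqrt{\log n}\})$ in $\ell_1^{\rm dom}$. This is optimal for $\lambda\ge\log n$.

—For $w\ge(\log n)^{C}$, with $C$ a universal constant, some graph with at most $n$ vertices and treewidth at most $w$ has vertex flow-cut gap $\Omega(\min\{\log n,\ \log w\cdot\sqrt{\log n/\log\log n}\})$ for general demands. This is optimal up to a factor $O(\sqrt{\log\log n})$.

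—Some graph with at most $n$ vertices has vertex flow-cut gap $\Omega(\log n)$, although every edge-capacitated instance on it has gap at most $(\log n)^{3/4+o(1)}$.

**Keywords:** Metric embeddings, vertex cuts, doubling dimension, treewidth

## 1. INTRODUCTION

A sparse edge cut can be extracted from an embedding into $L_1$. The corresponding rounding procedure for vertex cuts [7] asks for more: every coordinate of the embedding must itself be Lipschitz. This paper concerns the cost of that requirement.

Let $(X,d)$ be a finite metric space and $s\ge1$. Following [4], let $c_1^{{\rm dom}(s)}(X)$ be the least $D$ for which some random $s$-Lipschitz function $F:X\to\mathbb R$ satisfies
$$d(x,y)/D\le\mathbb E|F(x)-F(y)|\le d(x,y)\qquad(x,y\in X).$$
The case $s=1$, written $c_1^{\rm dom}(X)$, was introduced by Matoušek and Rabinovich [16]. With $c_2$ denoting Euclidean distortion, we have
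$$c_2(X)\le c_1^{\rm dom}(X)\le s\cdot c_1^{{\rm dom}(s)}(X).\tag{1}$$
Bourgain's embedding [3] gives $c_1^{\rm dom}(X)=O(\log|X|)$.

**Flow-cut gaps.** Suppose a graph $G$ has vertex capacities $\mathsf{cap}$ and demands $\mathsf{dem}$. A *vertex cut* is a partition $V(G)=A\cup S\cup B$ with no edge from $A$ to $B$. Its *sparsity* is
$$\mathsf{cap}(S)\Big/\sum_{u\in A\cup S}\ \sum_{v\in B\cup S}\mathsf{dem}(u,v).$$
Let $\mathrm{gap}_V(G)$ be the supremum, over all capacities and demands, of the least sparsity divided by the value of the maximum concurrent flow. Define $\mathrm{gap}_E(G)$ likewise with edge capacities and edge cuts.

Up to a constant factor, $\mathrm{gap}_V(G)$ is at most the supremum of $c_1^{\rm dom}$ over shortest-path metrics on $G$ [7]. Similarly, $\mathrm{gap}_E(G)$ is at most the supremum of the $L_1$ distortion [15], and hence at most that of $c_2$.

**Beyond treewidth two.** Brinkman, Karagiozova, and Lee [4] showed that $c_1^{\rm dom}(X)=O(\sqrt{\log n})$ for $n$-point series-parallel metrics, and asked whether the same holds for doubling metrics. The *doubling constant* of a space is the least $\lambda$ such that each ball is covered by $\lambda$ balls of half the radius.

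The Euclidean theory suggests a common generalization. If $X$ has $n$ points and either has doubling constant at most $\lambda$ or is a shortest-path metric of treewidth at most $\lambda$, where $\lambda\ge2$, then
$$c_2(X)=O\big(\sqrt{\log\lambda\,\log n}\big).\tag{2}$$
This is the measured descent theorem [11], combined for treewidth with the padded decompositions of [8]. If (2) held for $c_1^{\rm dom}$, it would improve on Bourgain's bound for every $\lambda=n^{o(1)}$. We show that it fails, and that no other rounding method can recover the corresponding bound on $\mathrm{gap}_V$.

### 1.1 Results and related work

Throughout, $C_0$ is a sufficiently large universal constant.

THEOREM 1.1 (**Doubling metrics**). *For all $\lambda,n\ge C_0$, there is a metric space $X$ with at most $n$ points and doubling constant at most $\lambda$ such that*
$$c_1^{\rm dom}(X)=\Omega\Big(\min\big\{\log n,\ \log\lambda\cdot\sqrt{\log n}\big\}\Big).$$

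THEOREM 1.2 (**Vertex cuts**). *For all $n\ge C_0$ and $w\ge(\log n)^{C_0}$, there is a graph $G$ with at most $n$ vertices and treewidth at most $w$ such that*
$$\mathrm{gap}_V(G)=\Omega\left(\min\left\{\log n,\ \log w\cdot\sqrt{\frac{\log n}{\log\log n}}\right\}\right).$$
*The same lower bound holds for $c_1^{\rm dom}$ of some shortest-path metric on $G$.*

A short argument supplies the complementary upper bound.

THEOREM 1.3. *Let $n\ge4$ and $\lambda\ge2$. Suppose $X$ has at most $n$ points and either has doubling constant at most $\lambda$ or is a shortest-path metric of treewidth at most $\lambda$. Then for all $s\ge1$,*
$$c_1^{{\rm dom}(s)}(X)=O\left(\sqrt{\log\lambda\,\log n}\,\Big(1+\frac{\sqrt{\log\lambda+\log\log n}}{s}\Big)\right).$$

**Doubling metrics.** Theorem 1.3 and Bourgain's bound show that Theorem 1.1 is tight for all $\lambda\ge\log n$. In particular, Bourgain's bound is already attained when $\log\lambda=\sqrt{\log n}$. By (1), we also obtain the dependence on $s$: for $\log n\le\lambda\le2^{\sqrt{\log n}}$ and $1\le s\le\sqrt{\log\lambda}$, the worst-case value of $c_1^{{\rm dom}(s)}$ is $\Theta(\log\lambda\cdot\sqrt{\log n}/s)$.

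The best previous lower bound we know is $\Omega(\sqrt{\log\lambda\,\log n})$. It follows from (1) and the Euclidean lower bound of Jaffe, Lee, and Moharrami [10]. By (2), no Euclidean argument can do better. Theorem 1.1 does not refute an $O(\sqrt{\log n})$ bound for fixed $\lambda$, as asked for in [4, Question 1]. It shows that the constant in such a bound must be $\Omega(\log\lambda)$.

**Vertex capacities versus edge capacities.** By Theorem 1.3, Bourgain's bound, and [7], Theorem 1.2 is tight up to a factor $O(\sqrt{\log\log n})$. Taking $\log w=\sqrt{\log n\log\log n}$ and applying (2) gives the following.

COROLLARY 1.4. *For all large $n$, there is a graph $G$ with at most $n$ vertices and treewidth at most $2^{\sqrt{\log n\log\log n}}$ such that*
$$\mathrm{gap}_V(G)=\Omega(\log n)\qquad\text{and}\qquad \mathrm{gap}_E(G)=O\big((\log n)^{3/4}(\log\log n)^{1/4}\big).$$

It was known that an $L_1$ embedding does not suffice for rounding vertex cuts [7]. Lee, Mendel, and Moharrami [13] remark that no simulation of vertex capacities by edge capacities seems to be known. We are not aware of an earlier unbounded separation between the two gaps of a single graph.

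QUESTION 1. *Can the factor $\sqrt{\log\log n}$ be removed from Theorem 1.2?*

### 1.2 Techniques & proof overview

**Adding up scales.** In Euclidean lower bounds, the contributions of different scales add in squares. The gradient of a 1-Lipschitz function on $\ell_\infty^{2k}$, however, is bounded in $\ell_1$, so the contributions of the $k$ coordinate planes add linearly. We glue many copies of an $\ell_\infty^{2k}$ torus along expanders, using one plane at each scale and cycling through the planes. Interleaving the scales prevents the dimensions of the $k$ families of expanders from adding up.

The gluing follows Laakso [12]. Expanders were placed at every scale in [10]. Two-dimensional sheets were used by Lee and Sidiropoulos [14] to prove $L_1$ lower bounds for doubling spaces; the sharp order $\sqrt{\log n}$ there is due to Naor and Young [19]. Our smoothing step is in the spirit of metric cotype [17].

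**Flatness.** Within one plane we need an $L_1$ estimate that loses only $\sqrt K$ over $K$ scales. We show that the distances from a set to half-planes are square-summable over scales. The proof uses the heat flow monotonicity of Bakry and Ledoux [1], and the stability of Gaussian half-spaces in the manner of [18, 5].

**Treewidth.** We reroute the cells of the torus through portals, adapting Talwar's construction for doubling metrics [20].

## 2. PRELIMINARIES

Logarithms are in base 2. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\approx b$ if $a\lesssim b\lesssim a$. The *oscillation* of a function on a finite set is its maximum minus its minimum.

**Expanders.** For each $m\ge8$, fix a simple 3-regular graph $H$ on a set $V$ of $2^m$ vertices, with edge expansion bounded below by a universal constant (see [9]). Its diameter is $O(m)$, and every $h:V\to\mathbb R$ satisfies
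$$\mathbb E_{u,v\in V}|h(u)-h(v)|\lesssim\mathbb E_{uv\in E(H)}|h(u)-h(v)|.\tag{3}$$
A ball of radius $m-3$ has fewer than $3\cdot2^{m-3}$ vertices. Hence two random vertices have $d_H\ge m-2$ with probability at least $1/2$.

Color the edges of $H$ with the *even* elements of $\mathbb Z_{32}$, so that edges which share a vertex or are joined by an edge receive different colors. This can be done greedily, since each edge conflicts with at most 12 others. In the union of any two color classes, every component has at most two edges.

### 2.1 Periodic sets in the plane

Fix $N\in\mathbb N$. A *periodic set* is an $N\mathbb Z^2$-invariant union $E$ of squares $z+[0,1)^2$ with $z\in\mathbb Z^2$. Let $\mathrm{vol}(E)$ and $\mathrm{per}(E)$ be its area and boundary length in the torus $\mathbb R^2/N\mathbb Z^2$, each divided by $N^2$. Writing $|\cdot|$ for area, define
$$\beta_r(E,x)=\inf_\Pi\frac{|(E\triangle\Pi)\cap B(x,r)|}{r^2},\qquad \beta_r(E)=\mathbb E_x\,\beta_r(E,x).$$
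Here $\Pi$ ranges over half-planes, $B(x,r)$ is the Euclidean disk, and $x$ is uniform in $[0,N)^2$.

An *$r$-grid* is the set of points having at least one coordinate in $[\alpha,\alpha+r)+64r\mathbb Z$, for some $\alpha\in\mathbb R$. The next theorem is proved in Section 4.

THEOREM 2.1 (**Flatness theorem**). *Let $E,E'$ be periodic sets.*

1. *If $\rho_1>0$ and $\rho_{j+1}\ge2\rho_j$ for all $j$, then $\sum_j(\beta_{\rho_j}(E)/\rho_j)^2\lesssim\mathrm{per}(E)^2$.*
2. *If $E$ and $E'$ coincide on an $r$-grid, then $\mathrm{vol}(E\triangle E')\lesssim\beta_{100r}(E)+\beta_{100r}(E')$.*

## 3. DOUBLING METRICS

We build a family of spaces in Section 3.1, prove a Poincaré inequality for them in Section 3.2, and deduce Theorem 1.1 in Section 3.3.

### 3.1 Glued tori: Basic construction

The parameters are integers $k,K\ge1$ and $m\ge8$, and an even integer $L\ge2$. Put
$$q=2k,\qquad T=kK,\qquad J=T+k+6,\qquad N=L^J,\qquad \Omega=\mathbb Z_N^q\times V^T.$$
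Note that $J\le8T$. Each *level* $t\in\{1,\dots,T\}$ has a scale $r_t=L^{k+t}$. Thus $r_t\ge q2^t$, and $64r_t$ divides $N$.

The *plane* of level $t$ is the pair of coordinates $2i-1,2i$, where $i\in\{1,\dots,k\}$ and $i\equiv t\pmod k$. For $z\in\mathbb Z_N$, define $\chi_t(z)\in\mathbb Z_{32}$ by
$$\chi_t(z)=c\iff z\in[(2c-1)r_t,(2c+1)r_t)+64r_t\mathbb Z.$$
So $\chi_t$ changes value only at odd multiples of $r_t$. For $x\in\mathbb Z_N^q$, let $H_t(x)$ be the spanning subgraph of $H$ formed by the edges of colors $\chi_t(x_{2i-1})$ and $\chi_t(x_{2i})$. Odd colors contribute no edges.

There are two kinds of steps in $\Omega$.

- A *move* takes $(x,a)$ to $(y,a)$, where $y-x\in\{-1,0,1\}^q$. It has length 1.
- A *switch* changes a single entry $a_t$ of $(x,a)$ along an edge of $H_t(x)$. It has length 0.

Let $d$ be the resulting path distance, and let $(X,d)$ be the metric space obtained by identifying points at distance zero. We use elements of $\Omega$ as names for points of $X$.

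LEMMA 3.1. *For each level $t$, the following hold.*

1. *If $d((x,a),(y,b))\le R$, then $d_H(a_t,b_t)\le2\lfloor R/r_t\rfloor+2$.*
2. *If $a$ and $b$ differ only at levels up to $t$, then $d((x,a),(x,b))\le\kappa mr_t$, for a universal constant $\kappa\ge 1$.*

PROOF. Cut a shortest path into at most $\lfloor R/r_t\rfloor+1$ pieces, each with at most $r_t$ moves. Within a piece, each coordinate sees at most two consecutive values of $\chi_t$, and so at most one even value. The entry at level $t$ therefore moves within the union of two color classes, and travels distance at most 2 in $H$. This proves (1).

To change $a_u$ along an edge of $H$, move to a position showing the color of that edge, switch, and move back. This costs at most $128r_u$. Since $H$ has diameter $O(m)$, summing over $u\le t$ gives (2). $\square$

LEMMA 3.2. *The doubling constant of $X$ is $2^{O(k+m)}$.*

PROOF. Consider the points $(y,b)$ within distance $R$ of $(x,a)$. Each $y_i$ lies in $x_i+[-R,R]$. Call a level *small* if $r_t\le R/(4\kappa m)$, *large* if $r_t>4R$, and *medium* otherwise.

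At a medium level, Lemma 3.1 gives $d_H(a_t,b_t)\le10R/r_t$, leaving at most $4^{10R/r_t}$ choices for $b_t$. The sum of $R/r_t$ over medium levels is at most $8\kappa m$. So there are $2^{O(m)}$ choices for all the medium entries together.

Call a large level $t$ *exceptional* if, for one of the coordinates $i$ of its plane, the interval $x_i+[-R,R]$ contains an odd multiple of $r_t$. For large levels $t<t'$, odd multiples of $r_t$ and of $r_{t'}$ differ by at least $r_t>4R$, because $L$ is even. So each coordinate accounts for at most one exceptional level, and there are at most $q$ such levels. At each of them $d_H(a_t,b_t)\le2$, leaving at most 10 choices.

At every other large level, $H_t$ is constant throughout the ball. Then $a_t$ and $b_t$ lie in one component of $H_t(y)$, and we may replace $b_t$ by $a_t$ without changing the point of $X$.

Split $x+[-R,R]^q$ into $8^q$ boxes of side $R/4$. Group the points by their box and by their medium and exceptional entries. There are $2^{O(k+m)}$ groups, and each has diameter at most $R/4+R/4$ by Lemma 3.1(2). $\square$

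### 3.2 Glued tori: Analysis

Let $\omega=(x,a)$ be uniform in $\Omega$. Let $\omega^t$ be obtained from $\omega$ by resampling $a_t$ uniformly. With probability at least $1/2$, Lemma 3.1(1) gives $d(\omega,\omega^t)\ge(m/2-2)r_t\ge mr_t/4$. Hence
$$\sum_{t=1}^T\frac{\mathbb E\,d(\omega,\omega^t)}{r_t}\ge\frac{mkK}{8}.\tag{4}$$

The *cell* of $\omega$ is the set $e(\omega)=\{(x+\sigma,a):\sigma\in\{0,1\}^q\}$, which has diameter 1. For $f:X\to\mathbb R$, let $\mathrm{osc}(f)$ be the expected oscillation of $f$ on $e(\omega)$.

THEOREM 3.3 (**Poincaré inequality**). *Every $f:X\to\mathbb R$ satisfies*
$$\sum_{t=1}^T\frac{\mathbb E|f(\omega)-f(\omega^t)|}{r_t}\lesssim\sqrt K\cdot\mathrm{osc}(f).$$

The sum has $kK$ terms, but the constant does not depend on $k$. The next lemma is responsible for this. For functions on $\Omega$, let $D_i$ be the forward difference in the coordinate $x_i$, and let $M$ average over the translations of $x$ by $\{0,\dots,q-1\}^q$.

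LEMMA 3.4 (**Smoothing**). *The function $g=Mf$ on $\Omega$ satisfies*
$$\mathbb E|f-g|\le q\cdot\mathrm{osc}(f)\qquad\text{and}\qquad\sum_{i=1}^q\mathbb E|D_ig|\le6\,\mathrm{osc}(f).$$

PROOF. Every vector in $\{0,\dots,q-1\}^q$ is a sum of at most $q$ vectors in $\{0,1\}^q$. This gives the first bound.

For the second, fix $a$ and omit it from the notation. Let $o(x)$ be the oscillation of $f$ on $x+\{0,1\}^q$. For any function $h$, the value $D_iMh(x)$ is $1/q$ times the difference between the averages of $h$ over two opposite faces of a box. So if $|h|\le o$ pointwise, then
$$|D_iMh|\le\frac2qM_io,$$
where $M_i$ averages over the union of these two faces.

Take $\sigma\in\{0,1\}^q$, and obtain $\sigma^{<i}$ from it by setting coordinates $i,\dots,q$ to zero. The functions $h_i=f(\cdot+\sigma^{<i})-f$ satisfy $|h_i|\le o$. Telescoping gives
$$g(x+\sigma)-g(x)=\sum_i\sigma_iD_ig(x)+\sum_i\sigma_iD_iMh_i(x).$$
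The left side has absolute value at most $Mo(x)$, so
$$\Big|\sum_i\sigma_iD_ig(x)\Big|\le Mo(x)+\frac2q\sum_iM_io(x).$$
The right side does not depend on $\sigma$, and its mean is $3\,\mathbb E o$. At each $x$, apply the inequality once with $\sigma$ selecting the positive $D_ig(x)$ and once with $\sigma$ selecting the negative ones. Then add and average over $x$ and $a$. $\square$

PROOF OF THEOREM 3.3. Since $\sum_tq/r_t\le1$, replacing $f$ by $g=Mf$ changes the left side by at most $2\,\mathrm{osc}(f)$. So it suffices to bound the sum for $g$.

Fix $i\in\{1,\dots,k\}$. Write $x=(z,y)$, where $z=(x_{2i-1},x_{2i})$ and $y$ lists the other coordinates. For $\theta\in\mathbb R$, let $E_{y,a,\theta}$ be the periodic set formed by the squares $z+[0,1)^2$ with $g((z,y),a)>\theta$.

Let $t\equiv i\pmod k$, and suppose $a'$ arises from $a$ by changing $a_t$ along an edge of color $c$. Suppose also that a coordinate of $z$ lies in $[(2c-1)r_t,2cr_t)+64r_t\mathbb Z$. Since $q\le r_t$, that coordinate has color $c$ under every translation used by $M$. Hence $g(x,a)=g(x,a')$. It follows that $E_{y,a,\theta}$ and $E_{y,a',\theta}$ coincide on an $r_t$-grid.

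Now let $a$ be uniform and let the edge at $a_t$ be random. Then $a'$ is also uniform. By (3) and Theorem 2.1(2),
$$\begin{aligned}
\mathbb E|g(\omega)-g(\omega^t)|&\lesssim\mathbb E|g(x,a)-g(x,a')|\\
&=\mathbb E\int_{\mathbb R}\mathrm{vol}(E_{y,a,\theta}\triangle E_{y,a',\theta})\,d\theta
\ \lesssim\ \mathbb E\int_{\mathbb R}\beta_{100r_t}(E_{y,a,\theta})\,d\theta.
\end{aligned}$$
Divide by $r_t$ and sum over the $K$ levels $t\equiv i$. Applying Cauchy–Schwarz and Theorem 2.1(1) inside the integral gives
$$\sum_{t\equiv i}\frac{\mathbb E|g(\omega)-g(\omega^t)|}{r_t}\lesssim\sqrt K\ \mathbb E\int_{\mathbb R}\mathrm{per}(E_{y,a,\theta})\,d\theta=\sqrt K\,\big(\mathbb E|D_{2i-1}g|+\mathbb E|D_{2i}g|\big).$$
Sum over $i$ and apply Lemma 3.4. $\square$

### 3.3 Proof of Theorem 1.1

Every 1-Lipschitz $F:X\to\mathbb R$ has $\mathrm{osc}(F)\le1$. Averaging Theorem 3.3 over a random such $F$ and comparing with (4), we obtain
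$$c_1^{\rm dom}(X)\gtrsim mk\sqrt K.\tag{5}$$

For a small universal constant $c>0$, choose
$$L=2,\qquad k=m=\big\lfloor c\min\{\log\lambda,\sqrt{\log n}\}\big\rfloor,\qquad K=\Big\lfloor\frac{\log n}{17m^2}\Big\rfloor.$$
Then $K\ge1$, and $m\ge8$ if $C_0$ is large. By Lemma 3.2, the doubling constant is at most $\lambda$. Also
$$\log|X|\le qJ+mT\le17m^2K\le\log n.$$
Finally, (5) gives $c_1^{\rm dom}(X)\gtrsim m^2\sqrt K\approx m\sqrt{\log n}$. $\square$

## 4. THE FLATNESS THEOREM

PROOF OF THEOREM 2.1(1). We may assume that $E\ne\emptyset,\mathbb R^2$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $I=\varphi\circ\Phi^{-1}$. We use the standard facts that $I''=-1/I$ and $I(u)\lesssim\sqrt{\min\{u,1-u\}}$.

Let $Z$ be a standard Gaussian vector in $\mathbb R^2$, and define
$$u_r(x)=\Pr(x+rZ\in E),\qquad b_r(x)=r\nabla u_r(x)=\mathbb E[Z\,\mathbf 1_E(x+rZ)],$$
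$$\delta_r(x)=I(u_r(x))-\|b_r(x)\|_2,\qquad \mathcal A(r)=\mathbb E_x\,I(u_r(x)).$$
The function $u_r$ is smooth and periodic, with values in $(0,1)$.

*Step 1: The deficit controls flatness.* We claim that $\delta_r(x)\ge0$ and
$$\beta_r(E,x)^2\lesssim I(u_r(x))\,\delta_r(x).\tag{6}$$
Fix $x,r$ and omit them from the notation. Choose a unit vector $v$ with $\langle b,v\rangle=\|b\|_2$. Choose $\tau$ so that $\Pi=\{z:\langle z,v\rangle>\tau\}$ has Gaussian measure $u$. The set $\tilde E=(E-x)/r$ has the same Gaussian measure, and
$$\mathbb E[\langle Z,v\rangle\mathbf 1_\Pi(Z)]=\varphi(\tau)=I(u).$$
Therefore
$$\delta=\mathbb E\big[(\langle Z,v\rangle-\tau)(\mathbf 1_\Pi-\mathbf 1_{\tilde E})(Z)\big]=\mathbb E\big[|\langle Z,v\rangle-\tau|\,\mathbf 1_{\Pi\triangle\tilde E}(Z)\big]\ge0.$$

Let $\eta$ be the area of $(\Pi\triangle\tilde E)\cap B(0,1)$, so that $\beta_r(E,x)\le\eta$. The Gaussian density is bounded below on the unit disk. There are two cases.

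- If $|\tau|\ge2$, then $|\langle z,v\rangle-\tau|\ge1$ on the disk. Hence $\eta\lesssim\delta\le\sqrt{I(u)\delta}$.
- If $|\tau|<2$, then $I(u)\ge\varphi(2)$. The points of the disk within distance $\eta/8$ of $\partial\Pi$ have total area at most $\eta/2$. Hence $\delta\gtrsim\eta^2$.

In both cases (6) follows.

*Step 2: The deficit is integrable over scales.* We have $\partial_ru_r=r\Delta u_r$. Integrating by parts on the torus,
$$\mathcal A'(r)=-r\,\mathbb E_x\big[I''(u_r)\|\nabla u_r\|_2^2\big]=\frac1r\,\mathbb E_x\frac{\|b_r\|_2^2}{I(u_r)}.$$
Consequently,
$$-\frac{d}{dr}\frac{\mathcal A(r)}r=\frac1{r^2}\,\mathbb E_x\frac{I(u_r)^2-\|b_r\|_2^2}{I(u_r)}\ge\frac{\mathbb E_x\delta_r}{r^2}\ge0.\tag{7}$$

If $x$ is at distance $h$ from $\partial E$, then
$$\min\{u_r(x),1-u_r(x)\}\le\Pr(\|Z\|_2\ge h/r)=e^{-h^2/2r^2},$$
so $I(u_r(x))\lesssim e^{-h^2/4r^2}$. For a unit segment $S$ and $r\le1$, the integral of $e^{-\mathrm{dist}(x,S)^2/4r^2}$ over the plane is $O(r)$. The boundary of $E$ has $N^2\mathrm{per}(E)$ unit segments per period, so $\mathcal A(r)\lesssim r\,\mathrm{per}(E)$ for $r\le1$. Together with (7), this gives
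$$\sup_{r>0}\frac{\mathcal A(r)}r\lesssim\mathrm{per}(E),\qquad\int_0^\infty\frac{\mathbb E_x\delta_r}{r^2}\,dr\lesssim\mathrm{per}(E).$$

*Step 3: Summation.* By (6) and Cauchy–Schwarz, $\beta_r(E)^2\lesssim\mathcal A(r)\,\mathbb E_x\delta_r$. Thus
$$\int_0^\infty\Big(\frac{\beta_r(E)}r\Big)^2\frac{dr}r\lesssim\int_0^\infty\frac{\mathcal A(r)}r\cdot\frac{\mathbb E_x\delta_r}{r^2}\,dr\lesssim\mathrm{per}(E)^2.$$
For $r\in[\rho,2\rho)$ we have $\beta_\rho(E)\le4\beta_r(E)$. Since the intervals $[\rho_j,2\rho_j)$ are disjoint, the claim follows. $\square$

PROOF OF THEOREM 2.1(2). Let $W$ be the grid. Fix $x$, and put $B_0=B(x,r)$ and $B_1=B(x,100r)$. We first show that any two half-planes satisfy
$$|(\Pi\triangle\Pi')\cap B_0|\le2\,|(\Pi\triangle\Pi')\cap W\cap B_1|.\tag{8}$$

Along a segment of length $92r$, one coordinate changes by at least $65r$. So every such segment spends length at least $r$ in $W$.

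Suppose the boundaries of $\Pi$ and $\Pi'$ cross at a point $p$. Up to a null set, $\Pi\triangle\Pi'$ is a union of lines through $p$. If such a line meets $B_0$, it does so in a chord of length at most $2r$. Extend the chord by $92r$ beyond its endpoint farther from $p$. The extension lies in $B_1$ and spends length at least $r$ in $W$. Each of its points is at least as far from $p$ as every point of the chord. Integrating in polar coordinates about $p$ gives (8).

If the boundaries are parallel, the same argument applies with parallel lines and Fubini's theorem.

On $W$ the sets $E$ and $E'$ agree, so there $\Pi\triangle\Pi'$ is contained in $(E\triangle\Pi)\cup(E'\triangle\Pi')$. By (8) and the triangle inequality,
$$|(E\triangle E')\cap B_0|\le3\,|(E\triangle\Pi)\cap B_1|+3\,|(E'\triangle\Pi')\cap B_1|.$$
Take the infimum over $\Pi,\Pi'$ and average over $x$. The left side averages to $\pi r^2\,\mathrm{vol}(E\triangle E')$, which finishes the proof. $\square$

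## 5. VERTEX CUTS

We now turn $X$ into a flow network. Theorem 1.2 will follow from the next statement by a choice of parameters.

THEOREM 5.1. *Suppose $L\ge Jqm$, and put $U=L^q2^m$. There is a graph $G$ with at most $|\Omega|^2$ vertices and treewidth at most $2U^3$ such that $\mathrm{gap}_V(G)\gtrsim mk\sqrt K$. Moreover, some shortest-path metric on $G$ has $c_1^{\rm dom}\gtrsim mk\sqrt K$.*

**Clusters.** For $0\le j\le J$, tile $\mathbb Z_N^q$ by the aligned cubes of side $L^j$. If $r_t\ge L^j$, then $H_t(x)$ is constant on each cube.

Place $(x,a)$ and $(y,b)$ in the same *$j$-cluster* if $x$ and $y$ lie in the same cube and, for every $t$ with $r_t\ge L^j$, the entries $a_t$ and $b_t$ lie in the same component of $H_t(x)$. We regard clusters with different $j$ as different objects.

These partitions are nested. The 0-clusters are the points of $X$, and there is a single $J$-cluster. A $j$-cluster is specified within its parent by a subcube and by a component at the level with $r_t=L^j$, if there is one. So every cluster has at most $U$ children. By Lemma 3.1(2), a $j$-cluster has diameter $O(mL^j)$. Fix a representative point in each cluster.

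**The graph.** The graph $G$ is bipartite. One side consists of the $j$-clusters with $j\le J-2$, which we call *nodes*. In particular, the points of $X$ are nodes. The other side consists of *hubs*, and each $\omega\in\Omega$ receives its own hubs as follows.

Write $e=e(\omega)$. Let $n_j$ be the number of $j$-clusters meeting $e$, and let $j^*$ be the least $j\ge2$ with $n_j=1$. For each $j$-cluster $C$ meeting $e$, where $2\le j\le j^*$, choose a $(j-2)$-cluster $v(C)\subseteq C$ that meets $e$.

1. For each 2-cluster $C$ meeting $e$, add a hub adjacent to all points of $e\cap C$.
2. For $2\le j<j^*$ and each $j$-cluster $C$ meeting $e$, with parent $C'$, add a hub adjacent to $v(C)$ and $v(C')$.

These hubs and their neighbors form a connected subgraph $G_\omega$ containing $e$. Discard all isolated nodes. Define the *length* $\ell(h)$ of a hub to be 1 plus the diameter, in $X$, of the set of representatives of its neighbors.

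LEMMA 5.2. *The graph $G$ has at most $|\Omega|^2$ vertices and treewidth at most $2U^3$. Moreover,*
$$\mathbb E_\omega\sum_{h\in G_\omega}\ell(h)\lesssim1.$$

PROOF. There are at most $J|\Omega|$ nodes and at most $2^qJ|\Omega|$ hubs, and $2^{q+1}J\le N^q\le|\Omega|$. This bounds the number of vertices.

For the tree decomposition, use the tree of $j$-clusters with $j\ge2$. The bag of a $j$-cluster holds the $(j-2)$-clusters inside it and, if $j\ge3$, the $(j-3)$-clusters inside it. Each bag has at most $2U^3$ nodes, and each node lies in one bag or in two adjacent bags.

The neighbors of a hub lie in a single bag: that of $C$ for the first type, and that of $C'$ for the second. Attach there a leaf bag consisting of the hub and its neighbors. This gives the treewidth bound.

Next, $n_j$ is at most the number of cubes of side $L^j$ meeting $x+\{0,1\}^q$. For $j\ge2$, therefore,
$$\mathbb E\,n_j\le(1+L^{-j})^q\le1+2qL^{-j}.$$
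There are $n_2$ hubs of the first type, each of length at most 2. For a given $j$, hubs of the second type occur only if $n_j\ge2$, so there are at most $2(n_j-1)$ of them. Each has length $O(mL^{j-1})$, because both of its neighbors meet $e$. The expected total length is thus
$$\lesssim1+\sum_{j=2}^{J-1}qL^{-j}\cdot mL^{j-1}\le1+\frac{Jqm}L\le2.\qquad\square$$

PROOF OF THEOREM 5.1. For distinct $u,v\in X$, put
$$\mathsf{dem}(u,v)=\sum_{t=1}^T\frac{\Pr(\omega=u\text{ and }\omega^t=v\text{ in }X)}{r_t}.$$
All other demands are zero. Give each hub capacity $1/|\Omega|$, and give each node capacity equal to the total demand.

*Flows.* Any path in $G$ between $u,v\in X$ passes through hubs of total length at least $d(u,v)$, by the triangle inequality for the representatives. If $\alpha$ times every demand can be routed simultaneously, then
$$\alpha\sum_{u,v}\mathsf{dem}(u,v)\,d(u,v)\le\sum_h\mathsf{cap}(h)\,\ell(h)\lesssim1,$$
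by Lemma 5.2. By (4), $\alpha\lesssim1/(mkK)$.

*Cuts.* Let $A\cup S\cup B$ be a vertex cut. If $S$ contains a node, its sparsity is at least 1. Otherwise, let $f$ be the indicator of $A\cap X$. Whenever $f$ is nonconstant on $e(\omega)$, the connected graph $G_\omega$ has a hub in $S$. Different $\omega$ have different hubs, so $\mathsf{cap}(S)\ge\mathrm{osc}(f)$. By Theorem 3.3, the separated demand is $O(\sqrt K)\,\mathrm{osc}(f)$.

Every cut therefore has sparsity $\gtrsim1/\sqrt K$, and $\mathrm{gap}_V(G)\gtrsim mk\sqrt K$.

*Embeddings.* Give each edge at a hub $h$ the length $\ell(h)/2$. The resulting metric dominates $d$ on $X$. A 1-Lipschitz function on $G$ oscillates on $e(\omega)$ by at most $\sum_{h\in G_\omega}\ell(h)$, so its restriction to $X$ has $\mathrm{osc}\lesssim1$. The argument for (5) now applies. $\square$

PROOF OF THEOREM 1.2. Put $c=1/40$ and $L=2\lceil\log n\rceil^2$, so that $\log L\approx\log\log n$. Choose
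$$m=\big\lfloor c\min\{\log w,\sqrt{\log n\,\log L}\}\big\rfloor,\qquad k=\Big\lfloor\frac m{\log L}\Big\rfloor,\qquad K=\Big\lfloor\frac{c\log n}{mk}\Big\rfloor.$$
If $C_0$ is large, then $m\ge8$ and $k\ge1$. Since $mk\le c^2\log n$, also $K\ge1$.

We have $mT\le c\log n$, so $Jqm\le16kmT\le L$ and Theorem 5.1 applies. Next,
$$\log|\Omega|=qJ\log L+mT\le17mT\le\tfrac12\log n,$$
so $G$ has at most $n$ vertices. Since $U\le2^{3m}$, its treewidth is at most $2^{9m+1}\le w$. Finally,
$$mk\sqrt K\approx\sqrt{mk\log n}\approx m\sqrt{\frac{\log n}{\log L}}\approx\min\left\{\log w\cdot\sqrt{\frac{\log n}{\log\log n}},\ \log n\right\}.\qquad\square$$

## 6. EMBEDDINGS

It remains to prove Theorem 1.3. Matoušek and Rabinovich [16] showed that $c_1^{\rm dom}(X)\lesssim c_2(X)\sqrt{\log|X|}$. A random projection loses less when each point has only a few pairs to control. We formalize this with two-hop labels, as in [6].

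LEMMA 6.1. *Suppose each $x\in X$ has a set $S(x)\subseteq X$ of size at most $\Delta$, where $\Delta\ge2$. Suppose also that for all $x\ne y$, some $z\in S(x)\cap S(y)$ satisfies $d(x,z)+d(z,y)\le2d(x,y)$. Then for every $s\ge1$,*
$$c_1^{{\rm dom}(s)}(X)\lesssim c_2(X)\big(1+\sqrt{\log\Delta}/s\big).$$

PROOF. Let $\Psi$ be a 1-Lipschitz Euclidean embedding of distortion $c_2(X)$. Put $\Gamma(x)=\langle\gamma,\Psi(x)\rangle$ for a standard Gaussian vector $\gamma$. Choose $\tau\ge1$ with $\tau\approx\sqrt{\log\Delta}$ and $2\Delta e^{-\tau^2/2}\le1/(8\tau)$.

Call $x$ *good* if $|\Gamma(x)-\Gamma(z)|\le\tau d(x,z)$ for all $z\in S(x)$. Each point fails to be good with probability at most $1/(8\tau)$. The restriction of $\Gamma$ to the good points is $2\tau$-Lipschitz. Extend it to a $2\tau$-Lipschitz function $F:X\to\mathbb R$.

For any $x,y$,
$$\mathbb E|F(x)-F(y)|\le d(x,y)+\frac{2}{8\tau}\cdot2\tau\,d(x,y)\le2d(x,y).$$
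With probability at least $1/4$, both points are good and $|\Gamma(x)-\Gamma(y)|\ge\frac12\|\Psi(x)-\Psi(y)\|_2$. Hence
$$\mathbb E|F(x)-F(y)|\ge\frac{d(x,y)}{8c_2(X)}.$$
Dividing $F$ by $2(1+\tau/s)$ completes the proof. $\square$

PROOF OF THEOREM 1.3. By (2) and Lemma 6.1, it suffices to find sets $S(x)$ with $\Delta=\lambda^{O(1)}\log n$.

In a graph of treewidth at most $\lambda$, some set of at most $\lambda+1$ vertices leaves only components of at most half the size. Remove such a separator and recurse on the components. Let $S(x)$ be the union of the separators of the at most $1+\log n$ recursive subgraphs containing $x$. Given a shortest $x$–$y$ path, take the last subgraph containing the whole path. Its separator meets the path, which supplies the required $z$.

A metric with doubling constant at most $\lambda$ has $\lambda^{O(1)}$ dominating tree metrics on the same point set, such that each pair is stretched by at most 2 in one of them [2, Theorem 3]. Apply the preceding paragraph to each tree and take the union of the resulting sets. $\square$
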